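\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[parfill]{parskip}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}

\title{A Short Proof of the Regret Bounds for\\ Contextual Bandits with Stochastic Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sen, Shanmugam, Sharma and Shakkottai bound the regret of their algorithm D-UCB for two importance sampling estimators, one based on clipping and one on the median of means. We give a short proof of both bounds, with the algorithm and its parameters unchanged. The proof makes no use of optimism, and no use of clipping to obtain concentration. The exploration bonus and the clipping bias are treated as errors that shrink with time, and a single lemma turns these errors into regret. The only probabilistic inequalities needed are those of Markov and Jensen. The argument also dispenses with two hypotheses of the original theorem for the clipped estimator: a lower bound on the mean rewards and a lower bound on the horizon.
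\end{abstract}

\section{Introduction}

A system that recommends items or places advertisements often has many trained policies at hand, and has to find the best one while it serves its users. If the policies are randomized, a reward earned by one of them can be reweighted into an unbiased sample for any other. Sen, Shanmugam, Sharma and Shakkottai~\cite{source} model this situation as a contextual bandit with $N$ \textit{stochastic experts}. Their main result, Theorems~1 and~2 of~\cite{source}, is a pair of instance dependent regret bounds for an upper confidence bound algorithm called D-UCB. In the leading terms of these bounds, divergences between the experts take the place of the usual factor $N$.\footnote{Statement numbers from~\cite{source} refer to the revised arXiv version, which corrects the conference version.}

Their proof has the classical form. The index of the best expert is shown to stay above the optimal mean, the index of each other expert is shown to drop below it after a certain time, and the horizon is cut into phases at these times. This is carried out once for each estimator. For the clipped estimator, the clipping level, the bonus and a multiplicative concentration inequality must be matched to one another through an implicitly defined function. In all, the proof takes eight lemmas, the Azuma--Hoeffding inequality, a binomial tail bound and a lemma from~\cite{sen17}.

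We show that this matching is unnecessary. Every round informs us about every expert, so after $t$ rounds each index is within roughly $\sqrt{\log t/t}$ of the corresponding mean. It does not matter on which side of the mean the index lies.

\subsection{Main Contributions}

Our proof consists of three lemmas.

{\bf $(i)$ (Regret without Optimism):} Lemma~\ref{lem:regret} bounds the regret of any rule that maximizes accurate indices. It serves both estimators, and it replaces the four index lemmas and the two phase decompositions of~\cite{source}.

{\bf $(ii)$ (Concentration without Clipping):} The divergence assumption of~\cite{source} already gives the \textit{unclipped} samples an exponential moment. Lemma~\ref{lem:clip} uses it to bound the fluctuations of the estimator by a quantity that does not depend on the clipping level. The same moment bounds the bias.

{\bf $(iii)$ (Median of Means in One Step):} Lemma~\ref{lem:mom} applies Markov's inequality once, to a product over the blocks. The blocks are dependent because experts are chosen adaptively, and the product accommodates this with no comparison to a binomial variable.

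The resulting bounds involve only the smallest gap in their leading terms. They imply Theorems~1 and~2 of~\cite{source} exactly as stated there (Corollary~\ref{cor:source}).

\section{Related Work}

The model and the algorithm are those of~\cite{source}. The clipped estimator, the log-divergence and the idea of using the latter to control the clipping bias are due to Sen et al.~\cite{sen17}. The closest later work is that of Sharma et al.~\cite{sharma}, who prove that D-UCB with the clipped estimator has regret bounded uniformly in the horizon. They point out the resemblance to a full information problem, but their proof keeps the multiplicative inequality, the optimism argument and the phases of~\cite{source}.

The problem is also studied under the name \textit{mediator feedback}. Metelli et al.~\cite{metelli} show that a greedy rule has bounded regret when all chi-square divergences are finite, so the observation that exploration is unnecessary is theirs. They use a different estimator, and their bound is a sum of inverse gaps over the experts. Eldowa et al.~\cite{eldowa} and Drazkowski et al.~\cite{draz} analyze other algorithms, which also cope with adversarial rewards. These three works do not treat D-UCB.

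Our tools are classical. Lemma~\ref{lem:clip} follows the Bernstein--Bennett method, used for martingales by Freedman~\cite{freedman}. The median of means goes back to Nemirovsky and Yudin~\cite{ny} and was applied to bandits in~\cite{heavy}. Summing errors over rounds to obtain a bound in the smallest gap is familiar from linear bandits~\cite{dani}. Discarding errors below a fraction of that gap is a device used in~\cite{sj}.

\section{Problem Setting and Definitions}

{\bf Stochastic Experts:} Expert $k\in[N]$ is a conditional distribution $\pi_k(v\vert x)$ of an arm $v$ given a context $x$. Following it produces a context $X$, an arm $V$ and a reward $Y\in[0,1]$ with joint law
\[
p_k(x,v,y)=p(x)\,\pi_k(v\vert x)\,p(y\vert v,x).
\]
In round $s$ the learner follows an expert $k(s)$, chosen from the earlier observations and independent randomness, and sees $(X_s,V_s,Y_s)$. Let $\cF_{s-1}$ be generated by the first $s-1$ rounds together with $k(s)$. Given $\cF_{s-1}$, the new observation has law $p_{k(s)}$. We abbreviate
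\[
\EE_s[\,\cdot\,]=\EE[\,\cdot\mid\cF_{s-1}],\qquad \rho_t=\sqrt{\frac{\log t}{t}}\le1 .
\]

{\bf Regret:} Let $\mu_k=\EE_{p_k}[Y]$, let $k^*$ maximize $\mu_k$, and put $\Delta_k=\mu_{k^*}-\mu_k$. The regret is $R(T)=\sum_{t=1}^T\EE[\Delta_{k(t)}]$. We assume that some gap is positive, since otherwise $R(T)=0$, and write $\Delta$ for the smallest positive gap.

\subsection{Divergence Metrics}

\begin{definition}\label{def:div}
Let $r_{kj}=\pi_k(V\vert X)/\pi_j(V\vert X)$. Define
\[
M_{kj}=\log\EE_{p_j}\left[r_{kj}e^{r_{kj}}\right],\qquad \sigma_{kj}^2=\EE_{p_j}\left[r_{kj}^2\right].
\]
As usual, both are infinite unless $p_k$ is absolutely continuous with respect to $p_j$.
\end{definition}

These are the quantities $1+\log(1+D_{f_1}(\pi_k\Vert\pi_j))$ and $1+D_{f_2}(\pi_k\Vert\pi_j)$ of~\cite{source}, where $f_1(x)=xe^{x-1}-1$ and $f_2(x)=x^2-1$. Both are at least $1$ by Jensen's inequality.

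When the expert $k$ to be evaluated is fixed, we write $r_s=\pi_k(V_s\vert X_s)/\pi_{k(s)}(V_s\vert X_s)$, $M_s=M_{k,k(s)}$ and $\sigma_s=\sigma_{k,k(s)}$. If either family of divergences is finite, a change of measure gives
\begin{equation}\label{eq:leak}
\EE_s[r_s]=1,\qquad \EE_s[Y_sr_s]=\mu_k .
\end{equation}

\section{A Meta-Algorithm}

D-UCB keeps an estimate $\hat\mu_k(t)$ and a bonus $b_k(t)$ for each expert, both computed from the first $t$ rounds. Their sum is the index $U_k(t)$.

\begin{algorithm}[h]
\caption{D-UCB~\cite{source}}\label{alg}
\begin{algorithmic}[1]
\State In round $1$, follow a random expert.
\For{$t=1,\dots,T-1$}
\State Compute $U_k(t)=\hat\mu_k(t)+b_k(t)$ for all $k\in[N]$.
\State In round $t+1$, follow an expert $k(t+1)\in\argmax_k U_k(t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Estimators and Confidence Bounds}

We recall the two versions of the index, with the constants used in the analysis of~\cite{source}. Let $M=\max_{k,j}M_{kj}$ and $\sigma=\max_{k,j}\sigma_{kj}$.

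{\bf Clipped Estimator:} Put $Z_k(t)=\sum_{s\le t}1/M_s$, so that $t/M\le Z_k(t)\le t$. For a parameter $\epsilon\ge0$, let
\begin{equation}\label{eq:clip}
\hat\mu_k^c(t;\epsilon)=\frac1{Z_k(t)}\sum_{s=1}^t\frac{Y_sr_s}{M_s}\,\mathbf 1\{r_s\le2M_s\log(2/\epsilon)\},
\end{equation}
where $\epsilon=0$ means that nothing is clipped. Let $w:[0,\infty)\to[0,2)$ be the inverse of the increasing function $y\mapsto y/\log(2/y)$, with $w(0)=0$. Given $\gamma\in(0,1]$, set
\begin{equation}\label{eq:index1}
C=\frac{16M}{\gamma},\qquad \beta_k(t)=C\,w\!\left(\frac{\sqrt{t\log t}}{Z_k(t)}\right),\qquad U_k(t)=\hat\mu_k^c(t;\epsilon_k(t))+\frac32\beta_k(t).
\end{equation}
We allow any $\epsilon_k(t)\in[0,\beta_k(t)]$, and it may depend on the data. This includes the value $Cw(\rho_t)$ used in the proofs of~\cite{source} and the value $\beta_k(t)$ specified in~\cite{sharma}.

{\bf Median of Means Estimator:} Let $l=\lfloor16\log t\rfloor$ and $m=\lfloor t/l\rfloor$. For $i\in[l]$, the $i$-th block is $I_i=\{(i-1)m+1,\dots,im\}$, and its weight is $W_i=\sum_{s\in I_i}1/\sigma_s\ge m/\sigma$. Set
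\begin{equation}\label{eq:index2}
\hat\mu_k^{(i)}=\frac1{W_i}\sum_{s\in I_i}\frac{Y_sr_s}{\sigma_s},\qquad
\hat\mu_k^{\rm m}(t)=\operatorname*{median}_{i\in[l]}\hat\mu_k^{(i)},\qquad
U_k(t)=\hat\mu_k^{\rm m}(t)+\frac{8\sigma\rho_t}{\min_iW_i/m}.
\end{equation}
In the first few rounds there are too few samples to form the blocks, and the indices may then be arbitrary.

{\bf Intuition:} Each index equals the true mean plus three terms: noise, bias (for the clipped estimator) and bonus. The bounds $Z_k(t)\ge t/M$ and $W_i\ge m/\sigma$ hold whatever the learner does. Hence all three terms decay for all experts, including those that are never followed.

\section{Theoretical Results}

We begin with the clipped estimator.

\begin{assumption}\label{as:M}
The log-divergences are finite, that is, $M<\infty$.
\end{assumption}

\begin{theorem}\label{thm:clip}
Under Assumption~\ref{as:M}, Algorithm~\ref{alg} with the index~\eqref{eq:index1} satisfies, for every $T\ge1$,
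\[
R(T)\le\frac{2^{15}M^4\log^2\bigl(96M/(\gamma\Delta)\bigr)\log T}{\gamma^2\Delta}+\frac{\pi^2}3\sum_{k=1}^N\Delta_k .
\]
\end{theorem}

The proof is in Appendix~\ref{app:clip}. Here $\gamma$ is only a parameter of the algorithm: unlike~\cite{source}, we do not assume that $\mu_k\ge\gamma$. For the median of means, second moments are enough.

\begin{assumption}\label{as:sigma}
The chi-square divergences are finite, that is, $\sigma<\infty$.
\end{assumption}

\begin{theorem}\label{thm:mom}
Under Assumption~\ref{as:sigma}, Algorithm~\ref{alg} with the index~\eqref{eq:index2} satisfies, for every $T\ge1$,
\[
R(T)\le\frac{2^{15}\sigma^4\log T}{\Delta}+\frac{\pi^2}3\sum_{k=1}^N\Delta_k .
\]
\end{theorem}

The proof is in Appendix~\ref{app:mom}. A telescoping sum, given in Appendix~\ref{app:inst}, converts the two bounds to their original form.

\begin{corollary}[Theorems~1 and~2 of~\cite{source}]\label{cor:source}
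Suppose the sorted gaps are $0=\Delta_{(1)}<\Delta_{(2)}\le\dots\le\Delta_{(N)}$. In the setting of Theorem~\ref{thm:clip}, let $A=M^4/\gamma^2$ and $\alpha(x)=x^2/\log^2(96M/(\gamma x))$. In the setting of Theorem~\ref{thm:mom}, let $A=\sigma^4$ and $\alpha(x)=x^2$. In both cases, for every $T\ge1$,
\[
R(T)\le2^{15}A\log T\left[\frac{\Delta_{(N)}}{\alpha(\Delta_{(N)})}+\sum_{k=2}^{N-1}\frac{\Delta_{(k)}}{\alpha(\Delta_{(k)})}\left(1-\frac{\alpha(\Delta_{(k)})}{\alpha(\Delta_{(k+1)})}\right)\right]+\frac{\pi^2}3\sum_{k=2}^N\Delta_{(k)} .
\]
\end{corollary}

\begin{remark}
Corollaries~1 and~2 of~\cite{source} simplify the leading term at the price of a gap dependent factor $\lambda(\pmb\mu)\ge1$, whose mean is $\mathcal O(\log N)$ for uniformly random gaps. Theorems~\ref{thm:clip} and~\ref{thm:mom} show that this factor can be omitted for all gaps.
\end{remark}

\begin{remark}
The theorems of~\cite{source} are stated with unspecified universal constants. We have not optimized ours, and $2^{15}$ is larger than the values that appear in the appendix of that paper.
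\end{remark}

\subsection*{Conclusion}

Both guarantees for D-UCB follow from the accuracy of its indices. The proof also locates the fourth powers of $M$ and $\sigma$. The noise of the estimators is only of order $M\rho_t$ and $\sigma\rho_t$, and the remaining factors come from the prescribed sizes of the bonus and of the clipping parameter.

\begin{thebibliography}{11}
\bibitem{source} R.~Sen, K.~Shanmugam, N.~Sharma and S.~Shakkottai. Contextual bandits with stochastic experts. arXiv:1802.08737. Revised version of a paper by Sen, Shanmugam and Shakkottai in \textit{AISTATS}, 2018.
\bibitem{sen17} R.~Sen, K.~Shanmugam, A.~G.~Dimakis and S.~Shakkottai. Identifying best interventions through online importance sampling. In \textit{ICML}, 2017.
\bibitem{sharma} N.~Sharma, R.~Sen, S.~Basu, K.~Shanmugam and S.~Shakkottai. Bandits with stochastic experts: constant regret, empirical experts and episodes. arXiv:2107.03263.
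\bibitem{metelli} A.~M.~Metelli, M.~Papini, P.~D'Oro and M.~Restelli. Policy optimization as online learning with mediator feedback. In \textit{AAAI}, 2021.
\bibitem{eldowa} K.~Eldowa, N.~Cesa-Bianchi, A.~M.~Metelli and M.~Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.
\bibitem{draz} H.~Drazkowski, W.-C.~Lee, F.~Orabona and Y.~Seldin. Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989.
\bibitem{freedman} D.~A.~Freedman. On tail probabilities for martingales. \textit{Annals of Probability}, 3(1), 1975.
\bibitem{ny} A.~S.~Nemirovsky and D.~B.~Yudin. \textit{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{heavy} S.~Bubeck, N.~Cesa-Bianchi and G.~Lugosi. Bandits with heavy tail. \textit{IEEE Transactions on Information Theory}, 59(11), 2013.
\bibitem{dani} V.~Dani, T.~P.~Hayes and S.~M.~Kakade. Stochastic linear optimization under bandit feedback. In \textit{COLT}, 2008.
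\bibitem{sj} M.~Simchowitz and K.~Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In \textit{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Common Tools}

Suppose that $G_1,\dots,G_n\ge0$ are adapted to a filtration, and that each has conditional mean at most $a$ given the past. Successive conditioning gives $\EE[G_1\cdots G_n]\le a^n$. By Markov's inequality,
\begin{equation}\label{eq:product}
\PP(G_1\cdots G_n\ge u)\le a^n/u\qquad\text{for all }u>0 .
\end{equation}
Both of our concentration bounds are instances of~\eqref{eq:product}. The following lemma turns them into regret bounds.

\begin{lemma}\label{lem:regret}
Let $B\ge1$. Suppose that, for every expert $k$ and every $t\ge2$ with $\rho_t<1/4$,
\[
\PP\bigl(|U_k(t)-\mu_k|>\Delta/4+B\rho_t\bigr)\le t^{-2}.
\]
Then Algorithm~\ref{alg} has $R(T)\le\dfrac{32B^2\log T}{\Delta}+\dfrac{\pi^2}3\displaystyle\sum_k\Delta_k$ for every $T\ge1$.
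\end{lemma}

\begin{proof}
For $t\ge2$, call round $t+1$ \textit{costly} if $\Delta_{k(t+1)}>4B\rho_t$. Since gaps are at most $1$, this requires $\rho_t<1/4$. If expert $k$ is followed in a costly round, then
\[
U_k(t)\ge U_{k^*}(t)\qquad\text{although}\qquad\mu_{k^*}-\mu_k=\frac{\Delta_k}2+\frac{\Delta_k}2>\frac\Delta2+2B\rho_t .
\]
One of these two indices therefore misses its mean by more than $\Delta/4+B\rho_t$, which has probability at most $2t^{-2}$. So the first two rounds and the costly rounds together contribute at most
\[
\sum_k\Delta_k\Bigl(2+\sum_{t\ge2}2t^{-2}\Bigr)=\frac{\pi^2}3\sum_k\Delta_k .
\]
Any other round $t+1$ costs at most $4B\rho_t$, and costs nothing if $4B\rho_t<\Delta$. Let $n$ be the largest integer in $[2,T]$ with $4B\rho_n\ge\Delta$; if there is none, we are done. These rounds cost at most
\[
4B\sum_{t\le n}\rho_t\le8B\sqrt{n\log n}=\frac{8B\log n}{\rho_n}\le\frac{32B^2\log n}{\Delta}.\qedhere
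\]
\end{proof}

\begin{remark}
In this proof $\sqrt n\le n/\log n\le(4B/\Delta)^2$. Thus $\log T$ may be replaced by $4\log(4B/\Delta)$, which gives horizon-free bounds of the kind found in~\cite{sharma} for both estimators.
\end{remark}

\section{Clipped Estimator}\label{app:clip}

\begin{lemma}\label{lem:clip}
Under Assumption~\ref{as:M}, fix $k$, $t\ge2$ and a constant $\epsilon\ge0$. Each of the events
\[
\hat\mu_k^c(t;\epsilon)>\mu_k+6M\rho_t\qquad\text{and}\qquad\hat\mu_k^c(t;\epsilon)<\mu_k-\epsilon-6M\rho_t
\]
has probability at most $t^{-3}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:leak}, $r_s$ is a probability density. Jensen's inequality for the concave map $u\mapsto u^{1/M_s}$, taken under this density, and Definition~\ref{def:div} give
\begin{equation}\label{eq:moment}
\EE_s\bigl[r_se^{r_s/M_s}\bigr]\le\bigl(\EE_s[r_se^{r_s}]\bigr)^{1/M_s}=e .
\end{equation}
Let $\xi_s$ be the $s$-th summand in~\eqref{eq:clip}, so that $0\le\xi_s\le r_s/M_s\le r_s$.

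\textit{Bias.} A sample is clipped exactly when $\epsilon^2e^{r_s/M_s}/4>1$. Hence~\eqref{eq:leak} and~\eqref{eq:moment} give
\[
0\le\mu_k-M_s\EE_s[\xi_s]\le\min\{1,e\epsilon^2/4\}\le\epsilon .
\]
Averaging with the weights $1/M_s$ shows that $\sum_{s\le t}\EE_s[\xi_s]/Z_k(t)$ lies in $[\mu_k-\epsilon,\mu_k]$.

\textit{Noise.} For $|\theta|\le1$ and $x\ge0$, comparing power series gives $e^{\theta x}\le1+\theta x+\theta^2xe^x$. By~\eqref{eq:moment} we have $\EE_s[\xi_se^{\xi_s}]\le3$, and so
\[
\EE_s\bigl[e^{\theta\xi_s}\bigr]\le1+\theta\EE_s[\xi_s]+3\theta^2\le e^{\theta\EE_s[\xi_s]+3\theta^2}.
\]
Apply~\eqref{eq:product} to $G_s=e^{\theta(\xi_s-\EE_s[\xi_s])}$ with $\theta=\pm\rho_t$ and $u=t^6$. Since $t\rho_t^2=\log t$, for either sign we get
\[
\PP\Bigl(\pm\sum_{s\le t}\bigl(\xi_s-\EE_s[\xi_s]\bigr)\ge6t\rho_t\Bigr)\le t^3/t^6=t^{-3}.
\]
Dividing the sum by $Z_k(t)\ge t/M$ and adding the bias proves the lemma.
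\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
Fix $k$ and $t\ge2$, and let $L=\log(6C/\Delta)\ge\log96>4$. For $y\in(0,2)$ we have $w(x)\le y+x\log(2/y)$, because either $w(x)\le y$ or $w(x)=x\log(2/w(x))\le x\log(2/y)$. Take $y=\Delta/(6C)$, for which $\log(2/y)\le5L/4$. Then
\[
0\le\epsilon_k(t)\le\beta_k(t)\le Cw(M\rho_t)\le\eta:=\frac\Delta6+\frac54CML\rho_t .
\]
The estimator is nonincreasing in $\epsilon$, so $\hat\mu_k^c(t;\epsilon_k(t))$ lies between $\hat\mu_k^c(t;\eta)$ and $\hat\mu_k^c(t;0)$. Apply Lemma~\ref{lem:clip} to the lower tail of the former and the upper tail of the latter. Outside an event of probability $2t^{-3}\le t^{-2}$,
\[
|U_k(t)-\mu_k|\le\frac32\eta+6M\rho_t\le\frac\Delta4+2CML\rho_t ,
\]
where the last step uses $CL\ge64$. Lemma~\ref{lem:regret} with $B=2CML=32M^2L/\gamma$ gives the theorem.
\end{proof}

\section{Median of Means Estimator}\label{app:mom}

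\begin{lemma}\label{lem:mom}
Under Assumption~\ref{as:sigma}, for every $k$ and every $t\ge2$ with $\rho_t<1/4$,
\[
\PP\bigl(|\hat\mu_k^{\rm m}(t)-\mu_k|>24\sigma\rho_t\bigr)\le t^{-2}.
\]
\end{lemma}

\begin{proof}
We have $8\log t\le l\le16\log t<t$, so $m\ge t/(2l)$ and $1/\sqrt m\le6\rho_t$. Let
\[
S_i=\sum_{s\in I_i}\frac{Y_sr_s-\mu_k}{\sigma_s},\qquad G_i=1+\frac{S_i^2}m .
\]
By~\eqref{eq:leak}, the terms of $S_i$ are martingale differences, with conditional variances at most $\EE_s[r_s^2]/\sigma_s^2=1$. Hence $\EE[G_i\mid\cF_{(i-1)m}]\le2$. Moreover, $|\hat\mu_k^{(i)}-\mu_k|=|S_i|/W_i\le\sigma|S_i|/m$.

If the median misses $\mu_k$ by more than $24\sigma\rho_t\ge4\sigma/\sqrt m$, then so do at least $l/2$ of the block estimates. Those blocks have $G_i\ge16$ and the others have $G_i\ge1$, so $G_1\cdots G_l\ge4^l$. By~\eqref{eq:product}, this has probability at most $2^{-l}\le t^{-2}$.
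\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
The bonus in~\eqref{eq:index2} lies in $[0,8\sigma^2\rho_t]$, and $\sigma\ge1$. By Lemma~\ref{lem:mom}, the hypothesis of Lemma~\ref{lem:regret} holds with $B=32\sigma^2$.
\end{proof}

\section{Instance Dependent Terms}\label{app:inst}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Put $g_k=1/\alpha(\Delta_{(k)})$ for $2\le k\le N$, and $g_{N+1}=0$. In both cases $\alpha$ is increasing on $(0,1]$, so $g_k\ge g_{k+1}$. The bracket in the corollary equals
\[
\sum_{k=2}^N\Delta_{(k)}(g_k-g_{k+1})\ge\Delta\sum_{k=2}^N(g_k-g_{k+1})=\Delta g_2 .
\]
The leading term of Theorem~\ref{thm:clip} or~\ref{thm:mom} is exactly $2^{15}A\,\Delta g_2\log T$.
\end{proof}

\begin{remark}
The two forms differ by at most a factor of two, so the removal of $\lambda(\pmb\mu)$ is already implicit in the theorems of~\cite{source}. Indeed $g_k\le g_2\Delta^2/\Delta_{(k)}^2$, and summation by parts bounds the bracket by $\Delta g_2+g_2\Delta^2\int_\Delta^\infty x^{-2}\,dx=2\Delta g_2$.
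\end{remark}

\end{document}
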